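# Muown Learns Its Own Shrinkage: An Exact Learning Curve and a Separation from Muon in the Noisy Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Muown trains the row magnitudes of a weight matrix separately from its row directions. In experiments it reaches a lower loss than Muon, tolerates a wide range of learning rates, and needs no weight decay. We prove all three effects in the isotropic noisy quadratic model, for a non-square $m\times n$ layer and a row-sparse target. We analyze momentum-free Muown with sign updates on the magnitudes and a small initialization.

After $T\approx n$ steps, a target row of norm $b$ is recovered with relative squared error asymptotic to $1-I_1(2\sqrt\tau)^2/I_0(2\sqrt\tau)^2$, where $\tau=Tb^2/n$ and $I_0,I_1$ are modified Bessel functions. This curve is the same over a polynomially wide range of learning rates. For small $\tau$ it exceeds the information-theoretic optimum by only $\tau^3/12+O(\tau^4)$.

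When $m\asymp n$ and the target has $k$ orthonormal rows, $\log^4n\le k\le n^{1/4}$, Muown reaches any fixed relative error in $O(n)$ steps. Momentum-free Muon needs $\Omega(mn/k)$ steps under every deterministic schedule of weight decay and stable step sizes. Moreover, Muown learns at horizons where no rotation-equivariant optimizer, including Muon with any momentum, asymptotically beats the zero matrix.

## 1 Introduction

Muon [1] updates a weight matrix along the polar factor of its gradient momentum. Lion, Hübler, Li, Orvieto and He [2] proposed Muown, which gives each row a trainable magnitude and applies Muon only to the directions. In language-model pre-training they found that Muown improves on tuned Muon, that its loss is nearly flat over a wide range of learning rates, and that weight decay does little for it.

Existing guarantees do not imply these findings. The bounds of [2] concern the gradient of the reparameterized loss, which, as noted there, need not be comparable to the original gradient. Hübler et al. [3] trace the robustness to an implicit decay of the angular step, and prove a stationarity bound for an idealized Riemannian variant. Neither work proves that Muown reaches a lower loss than Muon. That requires an accurate description of one algorithm and a lower bound for the other.

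We supply both in a standard model of noise-dominated training. The mechanism is statistical. A row direction has $n-1$ degrees of freedom and is learned slowly, while its magnitude is one scalar and is learned quickly. The magnitude therefore settles at the best value for the current, imperfect direction, so each row is shrunk by the amount its own uncertainty calls for. Weight decay applies a single factor to all rows and cannot do this.

### 1.1 Contribution

All results concern the model of Section 3.1. The upper bounds are for momentum-free Muown under Assumption 1.

- We determine the asymptotic learning curve of Muown in closed form (Theorem 1). The analysis keeps the exact polar factor, including the coupling it creates between rows.
- We prove lower bounds for all rotation-equivariant optimizers (Theorem 2) and for momentum-free Muon with scheduled weight decay (Theorem 3). Against the latter, Muown gains a factor of up to $n/\log^4n$ in the number of steps (Corollary 1).
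- When squared row norms follow a truncated power law with exponent in $(1,2)$, constant-step Muown attains the minimax scaling law without knowing the exponent (Corollary 2).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the learning curve, and Section 5 compares it with Muon. Proofs are in Appendix A.

## 2 Related Work

**Magnitude and Direction.** Muown builds on weight normalization [4], and a related decoupling is studied in [5]. Norm growth is known to anneal the effective step of scale-invariant parameters [6]. The resulting $t^{-1/2}$ angular step of Muown was identified in [3]. Our proof establishes this behavior in our model and computes the loss it produces. Other recent work normalizes the rows of the *update* [7, 8, 9], which does not give a row its own trainable magnitude.

**Implicit Shrinkage.** Shrinking each block of coordinates separately is classical in statistics [10, 11]. Learning a scalar magnitude alongside a direction is a known route to adaptivity in online learning [12]. Closest in spirit to our upper bound, early-stopped gradient descent on suitable reparameterizations recovers sparse and group-sparse vectors [13, 14]. Here the shrinkage comes from an existing stochastic optimizer with constant steps, and the row updates are coupled by orthogonalization.

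**Solvable Models and Lower Bounds.** Noisy quadratics are a common testbed for optimizers [15]. High-dimensional limits have been derived for SGD [16] and for Muon-type updates [17]. Rotation invariance as an obstacle to sparse learning goes back to Ng [18]. Theorem 2 combines that idea with the Cramér–Rao argument and the second-moment method for spiked matrices [19].

## 3 Method

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Rows of matrices are treated as column vectors. If $M=U\Sigma V^\top$ is a compact SVD, then $\operatorname{polar}(M)=UV^\top$. Limits are taken as $n\to\infty$, and $x\ll y$ means $x/y\to0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$.

### 3.1 Motivation

**The Model.** The loss is $\frac12\|W-W^*\|_F^2$ on $\mathbb R^{m\times n}$. At step $t$ the optimizer receives

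$$G_t=W_t-Y_t,\qquad Y_t=W^*+Z_t,$$

where all entries of $Z_0,Z_1,\dots$ are independent standard Gaussians. Up to scaling, this is multi-output least squares with whitened minibatches and Gaussian label noise.

Write the rows of $W^*$ as $w_i^*=b_iu_i$ with $b_i\ge0$ and $|u_i|=1$. Let $\mathcal A=\{i:b_i>0\}$ be the *active* rows and $\mathcal N$ the remaining *null* rows. After $T$ steps, row $i$ has signal-to-noise ratio

$$\tau_i=Tb_i^2/n .$$

**Row-Wise Shrinkage.** An oracle that knows $b_i$ can multiply the sample mean of row $i$ by $\tau_i/(1+\tau_i)$. Its expected squared error is $b_i^2/(1+\tau_i)$, and the right factor differs from row to row.

A trainable magnitude can find such a factor by itself. For a row $w=gd$ with $|d|=1$ and overlap $q=\langle d,u\rangle$, expanding the square gives

$$|w-w^*|^2=b^2(1-q^2)+(g-bq)^2. \tag{1}$$

The stochastic gradient in $g$ is $g-bq$ plus a single standard Gaussian. Driving the second term to zero is therefore a one-dimensional problem.

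### 3.2 Muown

We analyze the SignSGD version of Muown [2, Algorithm 2] with zero momentum. Its state is $g\in\mathbb R^m$ and $R\in\mathbb R^{m\times n}$. For each row put

$$r_i=|R_i|,\qquad d_i=R_i/r_i,\qquad w_i=g_id_i,\qquad P_i=I-d_id_i^\top .$$

The algorithm starts from $R_0=W_0$ and $g_{0,i}=|W_{0,i}|$. In our model, the negative stochastic gradient with respect to $R$ is the matrix $M_t$ with rows $a_iy_i$, where

$$a_i=g_i/r_i,\qquad y_i=P_i(w_i^*+z_{t,i}).$$

The updates are

$$R_{t+1}=R_t+\eta\operatorname{polar}(M_t),\qquad g_{t+1,i}=g_{t,i}+\gamma\operatorname{sgn}\big(\langle d_{t,i},Y_{t,i}\rangle-g_{t,i}\big). \tag{2}$$

There is no weight decay, schedule or averaging. If a row of $R$ ever vanishes, the run stops at its last defined iterate.

## 4 Convergence Analysis

**Assumption 1.** Fix $\delta\in(0,1/2]$ and put $K=n^\varepsilon$.

1. *Shape.* The layer is wide, $m\le(1-\delta)n$, or tall, $(1+\delta)n\le m\le Kn$.
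2. *Target.* There are at most $n^{0.9}$ active rows, each with $1/K\le b_i\le1$. Their directions are arbitrary.
3. *Initialization.* $W_0$ has i.i.d. $N(0,\rho^2/n)$ entries, with $n^{-1/3}\le\rho\le n^{-1/4}$.
4. *Horizon and steps.* We have $n/K\le T\le Kn$, $\ (\log n)/T\ll\gamma\le K/n$, and $\eta\gg\rho/\sqrt T$.

There is no upper limit on $\eta$. The rule $\eta=0.2\sqrt{\max(m,n)}\,\gamma$ used in [2] is admissible whenever $\gamma$ is. Define

$$\phi(s)=\frac{I_1(2s)}{I_0(2s)},\qquad F(\tau)=1-\phi(\sqrt\tau)^2 .$$

**Theorem 1 (Learning Curve of Muown).** *There is an absolute constant $\varepsilon>0$ such that, under Assumption 1, the iterates (2) satisfy the following w.o.p. Uniformly over active rows,*

$$|w_{T,i}-w_i^*|^2=(1+o(1))\,b_i^2F(\tau_i),\qquad g_{T,i}=b_i\big(\phi(\sqrt{\tau_i})+o(1)\big).$$

*Every null row has $|w_{T,i}|^2\le4\gamma\log^2n$. Consequently,*

$$\mathbb E\|W_T-W^*\|_F^2=(1+o(1))\sum_{i\in\mathcal A}b_i^2F(\tau_i)+O(m\gamma\log^2n).$$

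The leading term involves neither step size, which is a learning-rate plateau. It also does not involve the aspect ratio. The standard expansions of $I_0$ and $I_1$ give

$$F(\tau)=\frac1{1+\tau}+\frac{\tau^3}{12}+O(\tau^4)\quad(\tau\to0),\qquad F(\tau)\sim\frac1{2\sqrt\tau}\quad(\tau\to\infty). \tag{3}$$

Thus Muown nearly matches the oracle on rows at or below the noise level. On well-resolved rows its error decays more slowly than the oracle's.

The proof first shows that each row of the polar factor is nearly linear in its own gradient row. During a short initial phase, the active magnitudes pull away from the null ones. Since $M_t$ weights rows by their magnitudes, orthogonalization then gives each active row an almost undisturbed unit step. The overlap follows a Riccati equation, whose solution is $\phi$.

## 5 Comparison with Muon

**Equivariant Optimizers.** Call a possibly randomized estimator $\widehat W$ *equivariant* if replacing every $Y_t$ by $UY_tV^\top$ changes its law to that of $U\widehat WV^\top$, for all orthogonal $U,V$. From a zero or isotropic Gaussian initialization, Muon is equivariant for any momentum, Newton–Schulz iteration, schedule, weight decay and iterate averaging. So are SGD and unblocked Shampoo without grafting.

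**Theorem 2 (Equivariant Lower Bound).** *Let $\widehat W$ be equivariant, and let $W^*$ have nonzero singular values $s_1,\dots,s_k$, where $2k<m+n$.*

*(a) We have*

$$\mathbb E\|\widehat W-W^*\|_F^2\ge\sum_{j=1}^k\frac{s_j^2}{1+Ts_j^2/(m+n-2k)} .$$

*(b) Put $m'=m-k+1$ and $n'=n-k+1$. If $Ts_j^2\le(1-\beta)\sqrt{m'n'}$ for all $j$, where $\beta\in(0,1)$, then*

$$\mathbb E\|\widehat W-W^*\|_F^2\ge\big(1-k\beta^{-3/4}(m'n')^{-1/4}\big)\|W^*\|_F^2 .$$

Part (a) also bounds *all* estimators. Draw the $u_i$ independently and uniformly. The posterior mean of row $i$ uses only the data of that row and is equivariant. Applying (a) with $m=k=1$ shows that every estimator, even one that knows the $b_i$, has average error at least

$$\sum_i\frac{b_i^2}{1+Tb_i^2/(n-1)} . \tag{4}$$

The oracle of Section 3.1 is therefore asymptotically optimal.

**Tuned Weight Decay.** Without momentum, Muon pays for all $mn$ coordinates, however simple the target is.

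**Theorem 3 (Lower Bound for Muon).** *For each $\delta\in(0,1/2]$ there is $c>0$ such that the following holds for large $n$. Let $|m-n|\ge\delta n$, $\|W^*\|_F^2\le cmn$ and $T\le e^{cn}$. From a zero or centered Gaussian initialization, run*

$$W_{t+1}=(1-\lambda_t)W_t-\eta_t\operatorname{polar}(G_t)$$

*with deterministic $\lambda_t\in[0,1]$ and stable steps $0\le\eta_t\le c(1-\lambda_t)\sqrt{\max(m,n)}$. Then*

$$\mathbb E\|W_T-W^*\|_F^2\ge c\min\{\|W^*\|_F^2,\ mn/T\}.$$

The schedules may be chosen with full knowledge of $W^*$ and $T$. Below, *relative error* means $\mathbb E\|W_T-W^*\|_F^2/\|W^*\|_F^2$.

**Corollary 1 (Separation).** *Let $m/n\to\kappa\in(0,\infty)\setminus\{1\}$. Let $W^*$ have $k$ orthonormal rows and all other rows zero, with $\log^4n\le k\le n^{1/4}$. Fix $\tau>0$.*

1. *At $T=\lfloor\tau n\rfloor$, Muown has relative error $F(\tau)+o(1)$ under Assumption 1, provided $\gamma\ll k/(n\log^2n)$.*
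2. *At the same $T$, every equivariant optimizer has relative error at least $\frac{1+\kappa}{1+\kappa+\tau}-o(1)$. If $\tau<\sqrt\kappa$, its relative error is at least $1-o(1)$.*
3. *Muon as in Theorem 3 has relative error at least $c$ for every $T\le mn/k$.*

The table evaluates these limits at $\kappa=8/3$, the MLP expansion ratio used in [2].

| $\tau$ | 1/4 | 1 | 4 | 16 |
|---|---|---|---|---|
| Row-wise oracle | 0.800 | 0.500 | 0.200 | 0.059 |
| Muown | 0.801 | 0.513 | 0.254 | 0.125 |
| Lower bound for equivariant optimizers | 1 | 1 | 0.478 | 0.186 |

**Corollary 2 (Scaling Law).** *Let $m/n\to\kappa\in(0,\infty)\setminus\{1\}$ and fix $\alpha\in(1,2)$. Let $b_i^2=i^{-\alpha}$ for $i\le n^\varepsilon$, and $b_i=0$ otherwise. Let $T=\tau n$ with $\log^8n\le\tau\le n^\varepsilon$. With $\gamma=(\log^2n)/T$, and $W_0$ and $\eta$ as in Assumption 1, Muown satisfies*

$$\mathbb E\|W_T-W^*\|_F^2\asymp\tau^{-(1-1/\alpha)} .$$

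*This is the minimax rate over targets with these row norms. At the same horizons, the error of Muon as in Theorem 3 stays above a positive constant.*

## 6 Conclusion

In the noisy quadratic model with a row-sparse target, the magnitudes of Muown perform row-wise shrinkage. This produces a learning curve that is insensitive to the step sizes and close to optimal near the noise level. In the regimes of Corollary 1, no tuning of Muon within the stated classes reproduces it.

**Limitations and Future Work.** The model has isotropic curvature and noise. Theorem 1 does not cover square layers, momentum, or Adam on the magnitudes, and its exponent $\varepsilon$ is small and not optimized. For Muon with momentum we prove only Theorem 2. Neither lower bound applies to AdamW or NorMuon. The ablation in [2] shows that frozen magnitudes already give part of the empirical gain, so shrinkage is unlikely to be the whole explanation in Transformers. A natural next question is how much of the large-$\tau$ gap in (3) a cooldown removes.

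## A Proofs

### A.1 Conventions

Put $H=n^\theta$. We choose the absolute constant $\theta$ small, and then $\varepsilon$ much smaller. In exponents, $C$ denotes an absolute constant independent of $\theta$ and $\varepsilon$. We may therefore use $K^C\le H^{1/10}$ and $H^C\le n^{1/20}$. Multiplicative constants may depend on $\delta$, and $n$ is always large. Note that $1/(Kn)\le\gamma\le K/n$.

Besides scalar Gaussian and Azuma–Hoeffding bounds, we use two facts.

- For $p\ge p'$, the singular values of a $p\times p'$ standard Gaussian matrix lie within $\sqrt{p'}+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ [20].
- An $m\times n$ martingale with increments of spectral norm at most one moves by more than $x$ in $t$ steps with probability at most $(m+n)e^{-x^2/(8t)}$ [21].

Dividing $R$ by $\eta$ changes neither $W_t$ nor the polar factors. In A.1–A.4 we therefore write $R_{t+1}=R_t+O_t$, where $O_t=\operatorname{polar}(M_t)$ has rows $o_{t,i}$ of norm at most one. Put

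$$t_0=\rho^2/\eta^2=o(T),\qquad \ell_t=t_0+t\le2Kn .$$

For active rows, put $x_{t,i}=\langle R_{t,i},u_i\rangle$ and $q_{t,i}=x_{t,i}/r_{t,i}$. At initialization, w.o.p.,

$$|g_{0,i}-\rho|\le\frac{\rho\log n}{\sqrt n},\qquad \frac{t_0}2\le r_{0,i}^2\le2t_0,\qquad |x_{0,i}|\le K\sqrt{t_0/n},\qquad \|R_0\|\le3\sqrt{Kt_0}.$$

We condition on such an initialization.

For a null row, changing the sign of $z_{t,j}$ changes the sign of $o_{t,j}$. The null rows of $R_t$ therefore form a matrix martingale, and w.o.p.

$$\|R_{t,\mathcal N}\|\le K\sqrt{\ell_t}\qquad\text{for all }t\le T. \tag{5}$$

### A.2 The Magnitudes

The variables $\zeta_{t,i}=\langle d_{t,i},z_{t,i}\rangle$ are i.i.d. standard Gaussians. Put $h_{t,i}=\langle d_{t,i},w_i^*\rangle\in[-1,1]$ and $\psi(x)=\mathbb E\operatorname{sgn}(x+\zeta)$. There is $c_0>0$ with $c_0\le\psi'\le1$ on $[-3,3]$.

Define a noiseless magnitude by $\bar g_{0,i}=\rho$ and

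$$\bar g_{t+1,i}=\bar g_{t,i}+\gamma\psi(h_{t,i}-\bar g_{t,i})=(1-\gamma c_{t,i})\bar g_{t,i}+\gamma c_{t,i}h_{t,i}. \tag{6}$$

By induction, $|\bar g_{t,i}|\le1$ and $c_{t,i}\in[c_0,1]$. For null rows, (6) defines one deterministic sequence $\nu_t$, with

$$(1-\gamma)\nu_t\le\nu_{t+1}\le(1-c_0\gamma)\nu_t.$$

Put $\omega=\sqrt\gamma\log n$, so that $\omega\ll\rho$.

**Lemma 1.** *W.o.p., $|g_{t,i}-\bar g_{t,i}|\le\omega$ for all $i$ and all $t\le T$. In the tall case, w.o.p., at each $t\le T$ at least $(1+\delta/2)n$ null rows have $|g_{t,j}|\ge(\nu_t+\omega)/K$.*

*Proof.* Fix a row and put $e_t=g_t-\bar g_t$. Until $|e_t|$ first exceeds one,

$$e_{t+1}=(1-\gamma c_t')e_t+\gamma\chi_t,$$

where $c_t'\in[c_0,1]$ is predictable and $\chi_t$ is a martingale difference with $|\chi_t|\le2$. After that time, continue the recursion with $c_t'=1$ and $\chi_t=0$. Hoeffding's lemma gives, for all real $\lambda$,

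$$\mathbb E\cosh(\lambda e_{t+1})\le e^{2\lambda^2\gamma^2}\,\mathbb E\cosh\big(\lambda(1-c_0\gamma)e_t\big).$$

Iterating, $\mathbb E\cosh(\lambda e_t)\le\cosh(\lambda e_0)e^{2\lambda^2\gamma/c_0}$. Since $|e_0|\le\sqrt\gamma$, a Chernoff bound and a union bound prove the first claim.

The second claim follows from the first if $\nu_t\ge2\omega$. Otherwise put $T_0=\lfloor1/(\gamma\sqrt K)\rfloor$. Then $t>T_0$, because $\nu_{T_0}\ge\rho/2$. For $t-T_0\le s\le t$ we have $\nu_s\le4\omega$, so a null row has $\mathbb E|g_s|\le6\omega$.

Given the past, $\operatorname{sgn}(\zeta_s-g_s)\ne\operatorname{sgn}\zeta_s$ with probability at most $|g_s|$. Hence

$$\tilde g=g_{t-T_0}+\gamma\sum_{s=t-T_0}^{t-1}\operatorname{sgn}\zeta_s\qquad\text{satisfies}\qquad\mathbb E|g_t-\tilde g|\le12\,\omega/\sqrt K .$$

The sum is a simple random walk independent of $g_{t-T_0}$, with atoms of size $O(T_0^{-1/2})$. Thus

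$$\mathbb P\big(|\tilde g|\le2\sqrt\gamma K^{-1/3}\big)=O(K^{-1/12}).$$

Together with Markov's inequality, this gives $\mathbb P(|g_t|\le\sqrt\gamma K^{-1/3})=o(1)$.

The null magnitudes are independent, since each is a function of its own $\zeta_{s,j}$. By Hoeffding's inequality, w.o.p. a fraction at least $1-\delta/8$ of them exceed $\sqrt\gamma K^{-1/3}\ge(\nu_t+\omega)/K$ in absolute value. Since $|\mathcal N|\ge(1+\delta)n-n^{0.9}$, this suffices. ∎

### A.3 One Row of the Polar Factor

Let $K\le L\le H^2$, and let $D_{\mathcal N}$ be the matrix with rows $d_j$, $j\in\mathcal N$. In the wide case, we call every state *$L$-regular*. In the tall case, a state is $L$-regular if both of the following hold:

- $\|D_{\mathcal N}\|\le n^{1/4}$.
- For some $\bar a>0$, all null rows have $|a_j|\le\bar a$, and at least $(1+\delta/2)n$ of them have $|a_j|\ge\bar a/L$.

**Lemma 2.** *Condition on an $L$-regular state. Fix a row $i$ and vectors $v,v'$ of norm at most one. There is a symmetric random matrix $J$, independent of $z_i$ and not depending on $v,v'$, with $\|J\|\le L^Cn^{-1/2}$, such that w.o.p.:*

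*(a) $|\langle v,o_i-Jy_i\rangle|\le L^C/n$.*

*If $a_i>0$, put $S=\sum_{j\in\mathcal N}a_j^2/a_i^2$. Then also, w.o.p.:*

*(b) $|o_i|^2\ge(1+KS/n)^{-1}$.*

*(c) If $|v|=1$, then $\langle v,Jv\rangle\ge\frac1{2\pi}(n+4KS)^{-1/2}$.*

*(d) If $S\le n^{0.7}$, then $|\langle v,(J-n^{-1/2}I)v'\rangle|\le L^Cn^{-0.6}$.*

*Proof.* If $a_i=0$, take $J=0$. Changing the sign of $a_i$ changes the sign of $o_i$, so assume $a_i>0$. Put

$$y=y_i,\qquad A=\sum_{j\ne i}\frac{a_j^2}{a_i^2}\,y_jy_j^\top,\qquad Q_s=(A+s^2I)^{-1}.$$

We have $o_i=(A+yy^\top)^{-1/2}y$, with the inverse taken on the range. The identity $\lambda^{-1/2}=\frac2\pi\int_0^\infty(\lambda+s^2)^{-1}ds$ and the Sherman–Morrison formula give

$$o_i=\frac2\pi\int_0^\infty\frac{Q_sy}{1+\langle y,Q_sy\rangle}\,ds .$$

*The bottom of the spectrum.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and let $p=\lceil\delta n\rceil$. We claim that w.o.p.

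$$\lambda_p\le L^4\lambda_1. \tag{7}$$

In the wide case both sides vanish. In the tall case the null rows $y_j$ form the matrix $Z_{\mathcal N}-\operatorname{Diag}(\zeta_{\mathcal N})D_{\mathcal N}$, whose second term has norm at most $Kn^{1/4}$ w.o.p. The Gaussian singular value bounds then give

$$\lambda_1\ge\frac{c\,n\,\bar a^2}{L^2a_i^2},\qquad \lambda_{n-|\mathcal A|}\le\frac{Cm\,\bar a^2}{a_i^2}.$$

The first bound uses only the null rows $j\ne i$ with $|a_j|\ge\bar a/L$. The second holds because the active rows contribute rank at most $|\mathcal A|$. This proves (7).

Set $J=0$ if (7) fails. Otherwise set

$$J=\frac2\pi\int_0^\infty\frac{Q_s}{1+\operatorname{tr}Q_s}\,ds .$$

Let $\Pi$ project onto the first $p$ eigenvectors of $A$, and put $N=p/(4L^4)$. By (7), $Q_s\succeq L^{-4}\|Q_s\|\Pi$ for all $s$. Hence

$$\frac{\|Q_s\|}{1+\operatorname{tr}Q_s}\le\frac{\|Q_s\|}{1+N\|Q_s\|}\le\frac1{s^2+N}, \tag{8}$$

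and so $\|J\|\le N^{-1/2}$.

*Part (a).* Condition on $A$. We have $|y-z_i|\le1+|\zeta_i|$, so $|\Pi y|^2\ge p/4$ w.o.p. On that event, $\langle y,Q_sy\rangle\ge N\|Q_s\|$ for all $s$, and

$$|\langle v,o_i-Jy\rangle|\le\int_0^\infty\frac{|\langle v,Q_sy\rangle|\;|\langle y,Q_sy\rangle-\operatorname{tr}Q_s|}{(1+N\|Q_s\|)^2}\,ds .$$

In every fixed moment norm, the two factors in the numerator are $O(\|Q_s\|)$ and $O(\sqrt n\|Q_s\|)$. By Hölder's inequality, Minkowski's inequality and (8), the integral is $O(\sqrt n\,N^{-3/2})$ in every fixed moment norm. By Markov's inequality it is at most $K\sqrt n\,N^{-3/2}\le L^C/n$ w.o.p.

*Part (b).* The rows $y_j$, $j\in\mathcal A\cup\{i\}$, differ from standard Gaussian rows by a matrix of Frobenius norm at most $Kn^{0.45}$ w.o.p. Their least singular value is therefore at least $\sqrt n/2$.

Let $\mathcal V$ be the span of the active $y_j$ with $j\ne i$, and let $x$ be the normalized projection of $y$ onto $\mathcal V^\perp$. Then $\langle x,y\rangle^2\ge n/4$. The null rows $j\ne i$ are independent of $x$, so $\langle x,Ax\rangle\le KS/4$ w.o.p. By Cauchy–Schwarz,

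$$|o_i|^2=\langle y,(A+yy^\top)^{-1}y\rangle\ge\frac{\langle x,y\rangle^2}{\langle x,Ax\rangle+\langle x,y\rangle^2},$$

which proves (b).

*Parts (c) and (d).* Put $B_s=I-s^2Q_s\succeq0$. Then

$$J=\frac2\pi\int_0^\infty\frac{I-B_s}{s^2+n-\operatorname{tr}B_s}\,ds,\qquad \langle v,B_sv\rangle=\min_x\Big\{|v-x|^2+\frac{\langle x,Ax\rangle}{s^2}\Big\}.$$

Take for $x$ the projection of $v$ onto $\mathcal V^\perp$. The singular value bound from part (b) gives $|v-x|^2\le\frac4n\sum_{j\in\mathcal A}\langle y_j,v\rangle^2$. So w.o.p., for all $s$,

$$\langle v,B_sv\rangle\le K\big(n^{-0.1}+S/s^2\big). \tag{9}$$

Applying this also to $v'$ and to the coordinate vectors gives the same bound for $|\langle v,B_sv'\rangle|$ and for $\operatorname{tr}B_s/n$.

For (c), keep only the range $s^2\ge n+4KS$. There $\langle v,B_sv\rangle\le1/2$, so the integrand contributes at least $1/(4s^2)$ to the quadratic form.

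For (d), compare with $n^{-1/2}=\frac2\pi\int_0^\infty(s^2+n)^{-1}ds$. By (8), the range $s\le n^{0.4}$ contributes at most $L^Cn^{-0.6}$ to either integral. On the remaining range, the right side of (9) is at most $2Kn^{-0.1}$, so the integrals differ by $O(Kn^{-0.6})$. ∎

We apply Lemma 2 at each step, with $v\in\{d_{t,i},u_i\}$ and $v'=P_iw_i^*$. Part (a) reads

$$\langle v,o_{t,i}\rangle=\langle v,JP_iw_i^*\rangle+\xi_t+O(L^C/n),\qquad \xi_t=\langle v,JP_iz_{t,i}\rangle. \tag{10}$$

Set $\xi_t=0$ at states that are not $L$-regular. Given the past and the other rows, $\xi_t$ is a centered Gaussian with standard deviation at most $L^Cn^{-1/2}$. Hence, w.o.p., for every time interval $\mathcal I$,

$$\Big|\sum_{t\in\mathcal I}\xi_t\Big|+\Big|\sum_{t\in\mathcal I}\min\Big\{1,\frac{r_{t,i}}{\sqrt{Hn}}\Big\}\,\xi_t\Big|\le L^C\sqrt{|\mathcal I|/n}. \tag{11}$$

In particular, $|\langle v,o_{t,i}\rangle|\le L^Cn^{-1/2}$ at regular states.

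### A.4 Learning Curve (Theorem 1)

Let $t_1=\lfloor n/H\rfloor$, so that $t_1=o(T)$ and $\gamma t_1=o(1)$. We use $L=K^3$ before time $t_1$, and $L=H^2$ from then on. We work on the event where (5), (11), Lemma 1 and the conclusions of Lemma 2 at all regular states hold. It has overwhelming probability, and the rest of the argument is deterministic.

**Phase I: the active rows separate.** For $t\le t_1$, Lemma 1 places all null magnitudes in $[\rho/2,2\rho]$. We prove by induction that

$$\begin{aligned}&K^{-5}\ell_t\le r_{t,j}^2\le4\ell_t&&(j\in\mathcal N),\\ &K^{-10}\ell_t\le r_{t,i}^2\le4\ell_t,\quad g_{t,i}\ge\rho/2&&(i\in\mathcal A).\end{aligned} \tag{12}$$

This holds at time zero. Suppose it holds at all times before $t$. By (5), those states are $K^3$-regular. At those times every row has $a_i>0$ and $S\le64K^6n$, so Lemma 2(b) gives $|o_{s,i}|^2\ge K^{-8}$.

*Row norms.* Put $V_{t,i}=r_{0,i}^2+\sum_{s<t}|o_{s,i}|^2$. Then $K^{-8}\ell_t\le V_{t,i}\le2\ell_t$, and

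$$|r_{t,i}^2-V_{t,i}|\le2\sum_{s<t}r_{s,i}|\langle d_{s,i},o_{s,i}\rangle|\le K^Ct\sqrt{\ell_t/n}\le K^CH^{-1/2}\ell_t\le K^{-11}\ell_t .$$

This gives all the norm bounds in (12) except the lower bound for null rows.

For that bound, we check that the inequality $V_{s,j}\ge2K^{-5}\ell_s$ is preserved from $s$ to $s+1$. There are two cases.

- If $s=0$ or $V_{s,j}\le4K^{-5}\ell_s$, then $a_j^2$ is within a factor $80$ of the largest squared null weight. Thus $S\le80Kn$, and Lemma 2(b) gives $|o_{s,j}|^2\ge K^{-3}$, which suffices.
- Otherwise $s\ge1$, and $V_{s+1,j}\ge4K^{-5}\ell_s\ge2K^{-5}\ell_{s+1}$.

*Overlaps.* Fix an active row and drop its index. The bound $|x_s|\le|x_0|+K^Cs/\sqrt n$ gives $|q_s|\le K^CH^{-1/2}$. By Lemma 2(c), the drift of $x_s$ in (10) is

$$b\langle u,JPu\rangle=b\big(\langle u,Ju\rangle-q_s\langle u,Jd_s\rangle\big)\ge K^{-C}n^{-1/2}.$$

Summing (10) and using (11), we obtain for all $s\le t$

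$$x_s\ge K^{-C}\frac s{\sqrt n}-K^C\sqrt{\frac{\ell_s}n},\qquad q_s\ge K^{-C}\frac sn-\frac{K^C}{\sqrt n}. \tag{13}$$

*Magnitudes.* By (6), $\bar g_t$ is a convex combination of $\rho$ and the values $bq_s$, $s<t$. The weight of $\rho$ is at least $1-\gamma t$, and each other weight is at least $c_0\gamma/2$. So (13) gives $\bar g_t\ge(1-o(1))\rho$. Lemma 1 then gives $g_t\ge\rho/2$, which closes the induction.

At time $t_1$, the terms with $s\ge t_1/2$ in this convex combination give $\bar g_{t_1}\ge K^{-C}H^{-2}$. We conclude that

$$r_{t_1,i}^2\ge\frac{2n}{H^2}\ \ \text{for all rows},\qquad x_{t_1,i}\ge\frac{\sqrt n}{H^2}\ \text{ and }\ \bar g_{t_1,i}\ge H^{-3}\ \ \text{for active rows}. \tag{14}$$

**Phase II: the Riccati equation.** For $t_1\le t\le T$, we prove by induction that

$$n/H^2\le r_{t,i}^2\le Hn\ \ \text{for all rows},\qquad x_{t,i}\ge\sqrt n/(2H^2)\ \ \text{for active rows}. \tag{15}$$

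This holds at $t_1$. Suppose it holds from $t_1$ until just before $t$.

At those times, active rows have $q\ge H^{-3}$. By (6), (14) and Lemma 1, they have $g\ge H^{-4}/2$. Null rows have $|g_{s,j}|\le\nu_s+\omega\le2\rho$. By (5) and Lemma 1, the states are $H^2$-regular. Each active row has

$$S\le16m\rho^2H^{11}\le n^{0.7}.$$

For a null row, the drift in (10) vanishes. Hence (11) gives $r_t^2\ge r_{t_1}^2-H^C\sqrt n\ge n/H^2$. The upper bound in (15) follows from (5).

For an active row, put $\mu=b/\sqrt n$ and $\Theta_t=r_{t_1}^2+t-t_1$. Lemma 2(b) gives $|o_s|^2=1-O(Kn^{-0.3})$. Since $\langle d_s,Pw^*\rangle=0$, Lemma 2(d) bounds the drift of $\langle d_s,o_s\rangle$ by $H^Cn^{-0.6}$. Summing the increments of $r^2$ gives

$$r_t^2=\Theta_t+O(H^Cn^{0.9}), \tag{16}$$

which implies the norm bounds in (15). In the same way, using $\langle u,Pw^*\rangle=b(1-q_s^2)$ and (16),

$$x_t=x_{t_1}+\sum_{s=t_1}^{t-1}\mu\Big(1-\frac{x_s^2}{\Theta_s}\Big)+O(H^Cn^{0.4}).$$

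Let $X$ solve

$$X'(\Theta)=\mu\big(1-X(\Theta)^2/\Theta\big),\qquad X(\Theta_{t_1})=x_{t_1}. \tag{17}$$

The region $0\le X\le\sqrt\Theta$ is invariant, so $X$ is nondecreasing and $|X''|\le H^Cn^{-3/2}$. The difference $e_t=x_t-X(\Theta_t)$ therefore satisfies

$$e_t=E_t-\sum_{s=t_1}^{t-1}\beta_se_s,\qquad \beta_s=\mu\,\frac{x_s+X(\Theta_s)}{\Theta_s}\in[0,1],\qquad |E_t|\le H^Cn^{0.4}.$$

The sequence $\Delta_s=e_s-E_s$ starts at zero and obeys $\Delta_{s+1}=(1-\beta_s)\Delta_s-\beta_sE_s$. Hence $|\Delta_t|\le\max_s|E_s|$, and

$$x_t=X(\Theta_t)+O(H^Cn^{0.4}). \tag{18}$$

Since $X(\Theta_t)\ge x_{t_1}$, this closes the induction.

**Solving the equation.** The identities $I_0'=I_1$ and $I_1'(x)=I_0(x)-I_1(x)/x$ give

$$\phi'(s)=2\big(1-\phi(s)^2\big)-\phi(s)/s.$$

Hence $\bar X(\Theta)=\sqrt\Theta\,\phi(\mu\sqrt\Theta)$ also solves the differential equation in (17). Moreover,

$$(X-\bar X)'=-\mu\frac{X+\bar X}\Theta(X-\bar X),\qquad \frac{\mu\bar X}\Theta=\frac d{d\Theta}\log I_0(2\mu\sqrt\Theta).$$

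Put $s_t=\mu\sqrt{\Theta_t}$. Since $X\ge0$ and both solutions lie in $[0,\sqrt\Theta]$,

$$\Big|\frac{X(\Theta_t)}{\sqrt{\Theta_t}}-\phi(s_t)\Big|\le\sqrt{\frac{\Theta_{t_1}}{\Theta_t}}\;\frac{I_0(2s_{t_1})}{I_0(2s_t)}. \tag{19}$$

Let $T'=\lceil(\log n)/(c_0\gamma)\rceil=o(T)$, and take $t\in[T-T',T]$. Since $\Theta_{t_1}\le4\ell_{t_1}=o(T)$, we have $s_t^2=(1+o(1))\tau_i$ and $s_{t_1}\le s_t/2$.

The function $F$ is positive and continuous, so (3) has two consequences. First, $F(s^2)\asymp1/(1+s)$. Second, $F((1+o(1))\tau)=(1+o(1))F(\tau)$ uniformly in $\tau$.

Also $I_0(s)/I_0(2s)=O(1/(1+s))$, so the right side of (19) is $o(F(\tau_i))$. The errors in (16) and (18) change $q_t$ by $O(n^{-1/20})$. This is again $o(F(\tau_i))$, because $\tau_i\le K$. Therefore, uniformly on this time interval,

$$1-q_t^2=(1+o(1))F(\tau_i).$$

Since the overlaps are nonnegative, $(q_t-q_T)^2\le|q_t^2-q_T^2|=o(F(\tau_i))$.

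By (6), $\bar g_T$ is a convex combination of these values $bq_t$ and of $\bar g_{T-T'}$, and the latter has weight at most $1/n$. Lemma 1 now gives $(g_T-bq_T)^2=o(b^2F(\tau_i))$. Together with (1), this proves both claims for active rows.

Null rows have $|g_T|\le\nu_T+\omega\le2\omega$. Finally, $|g_{T,i}|\le g_{0,i}+\gamma T$ always holds. The failure event therefore contributes less than any power of $1/n$ to the expectation. ∎

### A.5 Equivariant Lower Bound (Theorem 2)

We may assume that the risk is finite. By equivariance, it is the same at $UW^*V^\top$ for all orthogonal $U,V$.

*(a)* Take $W^*$ diagonal with entries $s_j$, and put $\mu_j=\mathbb E\widehat W_{jj}$. For $j\le k<l\le m$, let $U_\varphi$ rotate $e_j$ toward $e_l$ by the angle $\varphi$. Equivariance gives

$$\mathbb E_{U_\varphi W^*}\widehat W_{lj}=\mu_j\sin\varphi+\cos\varphi\;\mathbb E_{W^*}\widehat W_{lj}.$$

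The Gaussian likelihood ratio is differentiable in $L^2$ at $\varphi=0$, with derivative $s_j\sum_tZ_{t,lj}$. Differentiating and applying Cauchy–Schwarz gives $\mathbb E\widehat W_{lj}^2\ge\mu_j^2/(Ts_j^2)$.

Rotations on the right give the same bound for $\widehat W_{jl}$ with $k<l\le n$. All these entries are distinct, so the risk is at least

$$\sum_{j\le k}\Big[(s_j-\mu_j)^2+\frac{m+n-2k}{Ts_j^2}\mu_j^2\Big].$$

Minimizing over each $\mu_j$ proves (a).

*(b)* Write $W^*=\sum_js_ju_jv_j^\top$, with independent Haar-distributed frames. Fix $j$ and reveal the other singular vectors. Then $u=u_j$ and $v=v_j$ are independent and uniform on the unit spheres of spaces of dimensions $m'$ and $n'$.

Let $\widehat M_j$ be the posterior mean of $uv^\top$, given the data and the revealed vectors. Let $\mathcal L_{uv}$ be the likelihood ratio against the model $\mathbb P_0$ with the $j$th term removed. For an independent copy $(u',v')$, put $\chi=\langle u,u'\rangle\langle v,v'\rangle$, and let $\lambda=Ts_j^2$. Then $\mathbb E_0[\mathcal L_{uv}\mathcal L_{u'v'}]=e^{\lambda\chi}$. Since $\|\widehat M_j\|_F\le1$,

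$$\mathbb E\|\widehat M_j\|_F^2\le\mathbb E\|\widehat M_j\|_F=\mathbb E_0\big\|\mathbb E_{uv}[uv^\top\mathcal L_{uv}]\big\|_F\le\big(\mathbb E[\chi e^{\lambda\chi}]\big)^{1/2}.$$

The odd moments of $\chi$ vanish. Its even moments are at most those of a product of two independent standard Gaussians divided by $\sqrt{m'n'}$. Hence

$$\mathbb E[\chi e^{\lambda\chi}]\le\frac d{d\lambda}\Big(1-\frac{\lambda^2}{m'n'}\Big)^{-1/2}\le\beta^{-3/2}(m'n')^{-1/2}.$$

Put $\epsilon_0=k\beta^{-3/4}(m'n')^{-1/4}$. By Cauchy–Schwarz,

$$\mathbb E\langle\widehat W,W^*\rangle=\sum_js_j\,\mathbb E\langle\widehat W,\widehat M_j\rangle\le\sqrt{\epsilon_0}\,\|W^*\|_F\big(\mathbb E\|\widehat W\|_F^2\big)^{1/2}.$$

Expanding the risk and minimizing over $\mathbb E\|\widehat W\|_F^2$ proves (b). ∎

### A.6 Lower Bound for Muon (Theorem 3)

In this subsection, $N=\max(m,n)$ and $n_0=\min(m,n)$. Thus $N-n_0\ge\delta N/2$.

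**Smoothness of the polar factor.** We first bound the least singular value $\sigma$ of $X=\Delta+Z$, uniformly over deterministic $\Delta$, by the averaging argument of [22]. Orient $X$ as an $n_0\times N$ matrix and put $p=\lfloor\delta N/8\rfloor$.

For a fixed unit vector $u$, the quantity $1/\langle u,(XX^\top)^{-1}u\rangle$ is, after a rotation, the squared distance from one row to the span of the others. It stochastically dominates $\chi^2_{N-n_0+1}$. Hence $\mathbb E\langle u,(XX^\top)^{-1}u\rangle^p\le(C/N)^p$.

For uniform $u$ and any unit vector $e$,

$$\mathbb E\langle u,e\rangle^{2p}=\prod_{j=0}^{p-1}\frac{2j+1}{n_0+2j}\ge C^{-p}.$$

Averaging over $u$ therefore gives $\mathbb E\sigma^{-2p}\le(C/N)^p$. With $L=C'/\sqrt N$ and $C'$ large, it follows that

$$\mathbb E\big[\sigma^{-2}\mathbf 1\{\sigma^{-1}>L/2\}\big]\le L^2e^{-2c'N}$$

for some $c'>0$.

At a full-rank matrix, the derivative of $\operatorname{polar}$ is self-adjoint, with eigenvalues among $0$, $2/(\sigma_i+\sigma_j)$ and $1/\sigma_i$. Rank-deficient matrices have codimension at least two, so a fixed segment shifted by $Z$ almost surely avoids them. Integrate the derivative along the segment, and split according to whether $\sigma^{-1}\le L/2$. For fixed $\Delta$ and $E$, this gives

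$$\operatorname{polar}(\Delta+E+Z)-\operatorname{polar}(\Delta+Z)=(\mathcal H_1+\mathcal H_2)E, \tag{20}$$

where $0\preceq\mathcal H_1\preceq L/2$ and $(\mathbb E\|\mathcal H_2\|^2)^{1/2}\le Le^{-c'N}$. In particular, $h(\Delta)=\mathbb E\operatorname{polar}(\Delta+Z)$ is $L$-Lipschitz in the Frobenius norm, and $h(0)=0$.

Put $\varrho_t=1-\lambda_t$ and $\kappa_t=2L\eta_t$. For small $c$, the stability condition gives $\kappa_t\le\varrho_t/2$. Define

$$\alpha_0=0,\qquad\alpha_{t+1}=(\varrho_t-\kappa_t)\alpha_t+\kappa_t\in[0,1].$$

We show that a small $\alpha_T$ forces a large bias, and a large $\alpha_T$ forces a large variance. We may assume $W^*\ne0$.

**Bias.** Let $W_t^0$ be the run with target zero and the same noise and initialization. By symmetry, $\mathbb EW_t^0=0$. By (20), the difference $U_t=W_t-W_t^0$ satisfies

$$U_{t+1}=\varrho_tU_t-\eta_t(\mathcal H_1+\mathcal H_2)(U_t-W^*).$$

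Let $f_t$ and $e_t$ be the root-mean-square Frobenius norms of $U_t$ and $U_t-W^*$, each divided by $\|W^*\|_F$. Since $\|\varrho_tI-\eta_t\mathcal H_1\|\le\varrho_t$,

$$e_{t+1}\le\var$$e_{t+1}\le\varrho_te_t+(1-\varrho_t)+e^{-c'N}e_t,\qquad e_0=1 .$$

For $c<c'$, this gives $e_t\le2$ for all $t\le T$. Hence $f_t\le3$ and $f_{t+1}\le\varrho_tf_t+\kappa_t$.

We claim that $f_t\le6\alpha_t$, which holds at $t=0$. The induction step has two cases.

- If $\alpha_t\le5/6$, then $6\alpha_{t+1}=6\varrho_t\alpha_t+6\kappa_t(1-\alpha_t)\ge\varrho_tf_t+\kappa_t$.
- If $\alpha_t>5/6$, then $6\alpha_{t+1}\ge5\varrho_t\ge3\varrho_t+\kappa_t$.

Therefore

$$\|\mathbb EW_T\|_F\le6\alpha_T\|W^*\|_F,\qquad\|\mathbb EW_t-W^*\|_F\le2\|W^*\|_F. \tag{21}$$

**Variance.** Let $V_t=\mathbb E\|W_t-\mathbb EW_t\|_F^2$ and $O_t=\operatorname{polar}(G_t)$. The conditional mean of $O_t$ is $h(W_t-W^*)$, so

$$\mathbb E\langle W_t-\mathbb EW_t,O_t\rangle\le LV_t.$$

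Also $\|O_t\|_F^2=n_0$ almost surely. By (21) and the bound on $\|W^*\|_F$,

$$\mathbb E\|O_t-\mathbb EO_t\|_F^2\ge n_0-L^2\big(V_t+4\|W^*\|_F^2\big)\ge n_0/2-L^2V_t .$$

Using $L\eta_t\le\varrho_t/4$, we obtain

$$V_{t+1}\ge(\varrho_t^2-2\varrho_tL\eta_t-L^2\eta_t^2)V_t+\frac{n_0\eta_t^2}2\ge(\varrho_t-\kappa_t)^2V_t+\frac{n_0\kappa_t^2}{8L^2}.$$

Put $\pi_s=\kappa_s\prod_{s<t<T}(\varrho_t-\kappa_t)$, so that $\alpha_T=\sum_{s<T}\pi_s$. Unrolling the recursion and applying Cauchy–Schwarz gives

$$V_T\ge\frac{n_0}{8L^2}\sum_{s<T}\pi_s^2\ge\frac{mn}{8C'^2}\cdot\frac{\alpha_T^2}T .$$

If $\alpha_T\le1/12$, then by (21) the squared bias is at least $\|W^*\|_F^2/4$. Otherwise the variance is at least $cmn/T$. ∎

### A.7 Corollaries 1 and 2

**Corollary 1.** Here $\|W^*\|_F^2=k$, and all nonzero row norms and singular values equal one. The first claim is Theorem 1, whose remainder is $o(k)$ by the condition on $\gamma$. That condition is compatible with Assumption 1 because $k\ge\log^4n$. The second claim is Theorem 2, since $k=o((mn)^{1/4})$. The third is Theorem 3. ∎

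**Corollary 2.** Assumption 1 holds, and $m\gamma\log^2n=O(\tau^{-1}\log^4n)=O(\tau^{1/\alpha-1})$. By (3), $F(x)=O(\min\{1,x^{-1/2}\})$. For $1<\alpha<2$, this gives

$$\sum_ib_i^2F(\tau b_i^2)=O\Big(\tau^{-1/2}\sum_{i\le\tau^{1/\alpha}}i^{-\alpha/2}+\sum_{i>\tau^{1/\alpha}}i^{-\alpha}\Big)=O(\tau^{1/\alpha-1}).$$

Each of the first $\lfloor\tau^{1/\alpha}\rfloor$ rows contributes $\Omega(1/\tau)$, both to this sum and to (4). This proves the rate and its minimax optimality. The claim for Muon follows from Theorem 3, since $\|W^*\|_F^2\ge1$ and $mn/T\to\infty$. ∎
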